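# EXACT MINIMAX LOG-DENSITY ESTIMATION IN DECONVOLUTION AND TOMOGRAPHY, DOWN TO THE CRITICAL SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density $p$ whose logarithm lies in a Sobolev ellipsoid of order $r$ is to be estimated under Kullback–Leibler loss from a sample with density $Kp$. Two problems are treated: circular deconvolution with a known error density whose Fourier coefficients are nonzero and of exact order $|\nu|^{-s}$, and idealized positron emission tomography (PET). The critical smoothness is shown to be $r_0=1/2$ in the first problem and $r_0=3/2$ in the second. Below $r_0$ the minimax risk is infinite. For every $r\ge r_0$ and every radius, one estimator, which knows neither, has maximal risk $1+o(1)$ times the minimax risk. This includes $r=r_0$, where the densities need not be bounded away from zero or infinity. There the exponential family estimator of Koo and Chung, with any nonrandom truncation point, loses a factor $\exp(c\sqrt{\log n})$. For PET, and for errors whose Fourier coefficients are asymptotic to a multiple of $\nu^{-s}$, the minimax constant is the maximum of an explicit functional over the ellipsoid.

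*Key words and phrases.* Linear inverse problems, SVD, Kullback–Leibler distance, Pinsker constant, adaptation, critical Sobolev space.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent with density $q=Kp$, where $K$ is a known linear operator and $p=e^f$ is an unknown density on a $d$-dimensional domain. We consider convolution on the circle ($d=1$) and the Radon transform on the disc ($d=2$), which is the usual idealization of PET. The singular values of $K$ decay with order $s$, the loss is $D(p\|\hat p)=\int p\log(p/\hat p)$, and $f$ lies in a Sobolev ellipsoid of order $r$.

Barron and Sheu (1991) analyzed exponential family estimators under this loss for direct data. Koo and Chung (1998; [KC] hereafter) carried the method over to inverse problems. Their main result, Theorem 3, states that their maximum indirect likelihood estimator (MILE) has loss $O_P(n^{-2r/(2r+2s+d)})$ when its truncation point is tuned to $r$. They assume $r\ge1$ for deconvolution and $r\ge2$ for PET. Their argument extends to real $r>1/2$ and $r>3/2$, respectively, but it depends on a uniform bound for $f$. They prove a matching lower rate for deconvolution and conjecture one for PET. Antoniadis and Bigot (2006) and Bigot and Van Bellegem (2009) constructed adaptive wavelet versions for Poisson inverse problems and for deconvolution. These results concern rates of convergence.

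Exact constants have mainly been studied for quadratic loss, with the constraint placed on the function itself. The theory starts with Pinsker (1980) and, for densities, Efromovich and Pinsker (1982). Cavalier and Tsybakov (2002) and Koo and Kim (2008) obtained sharp adaptive estimators for inverse problems in Gaussian white noise. For PET, Johnstone and Silverman (1990) found minimax rates and studied minimax linear estimators, and Cavalier (2000) found the exact constant for analytic densities. Spatially varying Pinsker filters occur in Golubev and Nussbaum (1990) and Efromovich and Pinsker (1996). Allard and Bölcskei (2026) relate minimax risks to symbols of pseudodifferential operators.

The present problem has three further difficulties. The constraint is nonlinear in $p$. The ellipsoid, the loss and the noise covariance have no common eigenbasis. Finally, at the critical smoothness the loss is not comparable with squared $L_2$-distance. Our approach is to take the logarithm of an undersmoothed series estimator, apply a matrix filter, and increase the resolution where the log-density is large in absolute value.

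Theorem 3(i) of [KC] is improved as follows. Put $r_0=1/2$ for deconvolution and $r_0=3/2$ for PET. Under the lower bound on the singular values used in [KC], their rate is attained in expectation, adaptively and without a logarithmic factor, for all $r\ge r_0$ (Theorem 1). For PET, and for deconvolution under a matching upper bound on the singular values, the same estimator is asymptotically exactly minimax (Theorem 2). This also confirms the conjecture of [KC] for the expected loss in PET. The constant is evaluated for PET and for regularly decaying Fourier coefficients (Theorem 3). The range of $r$ cannot be enlarged (Theorem 4). Under the conditions of Theorem 2, the MILE with nonrandom truncation does not attain the rate at $r_0$ (Theorem 5).

Section 2 describes the two problems and Section 3 defines the estimator. The main results are stated in Section 4, and the negative results in Section 5. All proofs are in Section 6.

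## 2. Singular systems for deconvolution and PET

In both problems $K$ maps $L_2(\mathscr B,\mu)$ into $L_2(\mathscr D,\sigma)$, where $\mu$ and $\sigma$ are probability measures. We have $K\phi_\nu=\lambda_\nu\psi_\nu$, where $\{\phi_\nu\}$ is an orthonormal basis and $\{\psi_\nu\}$ is an orthonormal system. The operator $K$ is positive, preserves integrals and fixes constants, so it contracts every $L_t$-norm. Points of $\mathscr B$ are written as complex numbers $z$.

**2.1. Circular deconvolution.** Here $d=1$ and $\mathscr B=\mathscr D$ is the unit circle with uniform measure. For $\nu\in\mathbb Z$ we have $\phi_\nu=\psi_\nu=z^\nu$, and we put $\deg\nu=|\nu|$. The $\lambda_\nu$ are the Fourier coefficients of the known error density. For a known $s>0$ we consider the conditions

(A1) $|\lambda_\nu|\ge d_1(1+|\nu|)^{-s}$ for all $\nu$, with $d_1>0$;

(A2) $|\lambda_\nu|\le d_2(1+|\nu|)^{-s}$ for all $\nu$;

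(A3) $\nu^s\lambda_\nu\to\lambda_*\in\mathbb C\setminus\{0\}$ as $\nu\to+\infty$.

Wrapped Laplace and gamma errors satisfy all three. A mixture of two distinct translates of a wrapped Laplace density, with unequal weights, satisfies (A1) and (A2) only.

**2.2. PET.** Here $d=2$ and $\mathscr B$ is the closed unit disc with normalized area. The space $\mathscr D$ consists of the chords $y=[z_1,z_2]$, with unordered and possibly equal endpoints, and $Kp(y)$ is the average of $p$ along $y$. If $y$ has distance $y_1$ from the origin and normal angle $y_2$, then $d\sigma=2\pi^{-2}(1-y_1^2)^{1/2}dy_1dy_2$.

For $\nu\in\{0,1,\dots\}^2$ and $k=\deg\nu=\nu_1+\nu_2$, the singular system used by Johnstone and Silverman (1990) and [KC] is

$$\phi_\nu(ue^{iv})=\sqrt{k+1}\,Z_k^{|\nu_1-\nu_2|}(u)e^{i(\nu_1-\nu_2)v},\quad \psi_\nu(y)=U_k(y_1)e^{i(\nu_1-\nu_2)y_2},\quad\lambda_\nu=(k+1)^{-1/2}.$$

Here $Z$ denotes the Zernike polynomials and $U$ the Chebyshev polynomials of the second kind. Thus (A1) and (A2) hold with $s=1/2$.

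We have $z_1+z_2=2y_1e^{iy_2}$ and $z_1z_2=e^{2iy_2}$. The recurrences for these polynomials [see Dunkl and Xu (2014)] give, for $\nu_1,\nu_2\ge1$,

$$\begin{gathered}z\phi_\nu=\frac{\nu_1+1}{\sqrt{(k+1)(k+2)}}\,\phi_{\nu+(1,0)}+\frac{\nu_2}{\sqrt{k(k+1)}}\,\phi_{\nu-(0,1)},\\ (z_1+z_2)\psi_\nu=\psi_{\nu+(1,0)}+\psi_{\nu-(0,1)},\qquad z_1z_2\psi_\nu=\psi_{\nu+(1,-1)}.\end{gathered}\tag{1}$$

Complex conjugation interchanges $\nu_1$ and $\nu_2$. We call $z$, $z_1+z_2$, $z_1z_2$ and their conjugates the *generators*; on the circle the generators are $z$ and $\bar z$. By the Stone–Weierstrass theorem, polynomials in the respective generators are dense in $C(\mathscr B)$ and $C(\mathscr D)$.

**2.3. Notation.** Put
$$r_0=d-\tfrac12,\qquad\beta=2s+d,\qquad |f|_r^2=\sum_\nu(1+|\nu|)^{2r}|f_\nu|^2,$$
where $f_\nu=\langle f,\phi_\nu\rangle$ and $|\nu|$ is the Euclidean norm.

For real $m$, let $\mathscr S_m$ be the span of $\{\phi_\nu:\deg\nu\le m\}$. It consists of the polynomials of degree at most $m$, so $\mathscr S_k\mathscr S_m\subset\mathscr S_{k+m}$. Let $P_m$ and $Q_m$ be the orthogonal projections onto $\mathscr S_m$ and $K\mathscr S_m$. Let $K_m^-=K^{-1}Q_m$, so that $\|K_m^-\|\le Cm^s$ under (A1).

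A function is identified with its multiplication operator. We write $\|\cdot\|_t$ for $L_t$-norms, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{(t)}$ for Schatten norms. A *log-density* is a real $g$ with $\int e^gd\mu=1$, and then $p_g=e^g$ and $q_g=Kp_g$. To *clip* a number to an interval is to replace it by the nearest point of that interval.

## 3. Log-density estimation by filtering

Reserve $n_2=\lceil n/\log n\rceil$ observations for selection and use the other $n_1=n-n_2$ to build candidates. Let $L=(\log n)^{2/3}$. For a trial smoothness $r'\ge r_0$, put
$$N=n^{1/(2r'+\beta)},\qquad\bar m=N^{1+1/(8\beta)},\qquad A\phi_\nu=(1+|\nu|)^{r'}\phi_\nu .$$

**3.1. An undersmoothed logarithm.** The orthogonal series estimator
$$\check p_m=\sum_{\deg\nu\le m}\lambda_\nu^{-1}\Big\{n_1^{-1}\sum_{i\le n_1}\overline{\psi_\nu(Y_i)}\Big\}\phi_\nu$$
is real and unbiased for $P_mp$. Clip $\check p_{\bar m}$ to $[e^{-L},e^L]$, and let $\tilde f$ be the logarithm of the result.

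**3.2. The filter.** Let $g$ be a polynomial log-density, let $b>0$, let $\kappa\ge2$, and put $m=\kappa N$. Define
$$B_g=n^{-1/2}P_m\,p_g^{-1}K_{2m}^-\,q_g^{1/2}$$
and
$$\Pi_n(g,b,\kappa)=\tfrac12\min_W\Big\{b\,\|p_g^{1/2}(I-W)A^{-1}P_m\|^2+\|p_g^{1/2}WB_g\|_{(2)}^2\Big\},\tag{2}$$
where $W$ ranges over the operators on $\mathscr S_m$. The two terms represent squared bias and variance when $f$ is near $g$. The objective is coercive, convex and invariant under complex conjugation. We may therefore fix a minimizer $W$ that maps real functions to real functions.

**3.3. Definition of the estimator.** Let $F_0=g+WP_m(\tilde f-g)$ and $m_k=e^{2k}m$. Define, pointwise,
$$F=\begin{cases}F_0,&\text{if }|\tilde f-g|\le2/\kappa,\\ P_{m_k}\tilde f,&\text{if }|\tilde f-g|>2/\kappa\text{ and }k-1\le|\tilde f|<k,\quad k=1,2,\dots.\end{cases}$$
Let $\hat f$ be $F$ clipped to $[\tilde f-1/\kappa,\tilde f+1/\kappa]$. The *candidate* with trial smoothness $r'$ and *label* $(g,b,\kappa)$ is the log-density $u=\hat f-\log\int e^{\hat f}$. It satisfies $|u|\le2L+1$.

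Let $\mathscr G$ be the countable set of polynomial log-densities whose nonconstant coefficients lie in $\mathbb Q+i\mathbb Q$. Enumerate the labels with $g\in\mathscr G$, $b$ rational and $\kappa$ an integer. Combine the first $\lceil\log n\rceil$ labels with the values
$$r'=r_0+i/\log^2n,\qquad i=0,1,\dots,\lfloor\log^3n\rfloor.$$
List the resulting candidates $u_1,\dots,u_J$ in order of nonincreasing $r'$, and write $N_j,\bar m_j$ for their values of $N,\bar m$.

Start with $u=u_1$. For $j=2,\dots,J$ in turn, replace $u$ by $u_j$ if
$$\int\check p^{(2)}_{\bar m_j}(u_j-u)\,d\mu>t_j:=N_j^{\beta-1/2}/n,\tag{3}$$
where $\check p^{(2)}$ is the series estimator from the reserved observations. The final $u$ defines $\hat p_n=e^u$.

REMARK 1. The left side of (3) is a difference of indirect likelihoods of the kind introduced in [KC], computed on fresh data. Selection by pairwise comparisons is in the spirit of Lepskii (1991) and Birgé (2006). The estimator is a positive density and depends only on the data, $K$ and $s$. No claim is made about its performance in small samples.

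## 4. Asymptotic results

The parameter set is that of Theorem 3 of [KC], with $r$ real:
$$\mathscr L(r,M)=\{f:\ f\text{ is a log-density},\ |f|_r^2\le M\},\qquad M>0.$$
With the infimum taken over all density estimators, put
$$R_n(r,M)=\inf_{\hat p}\sup_{f\in\mathscr L(r,M)}E_fD(p_f\|\hat p),\qquad\rho_n=n^{-2r/(2r+\beta)}.$$

**THEOREM 1.** *Consider PET, or deconvolution under* (A1). *For every $r\ge r_0$ and $M>0$,*
$$\sup_{f\in\mathscr L(r,M)}E_fD(p_f\|\hat p_n)=O(\rho_n).$$

The next theorem requires no regularity of the singular values beyond their order of magnitude.

**THEOREM 2.** *Consider PET, or deconvolution under* (A1) *and* (A2). *For every $r\ge r_0$ and $M>0$, we have $R_n(r,M)\asymp\rho_n$ and*
$$\sup_{f\in\mathscr L(r,M)}E_fD(p_f\|\hat p_n)=\{1+o(1)\}R_n(r,M).$$

To state the constant, define for deconvolution under (A3)
$$H(f)=\frac{2}{\beta|\lambda_*|^2}\int q_f\,p_f^{\beta/(2r)-1}d\mu .$$
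For PET, with $dz_1$ and $dz_2$ denoting uniform probability on the unit circle, define
$$H(f)=\frac13\int_0^1\!\!\iint\frac{q_f([z_1,z_2])\,p_f(tz_1+(1-t)z_2)^{3/(2r)-1}}{\{t^2+(1-t)^2\}^{3/2}}\,dz_1\,dz_2\,dt .$$
In either case put
$$\Psi(f,b)=\frac{2r+\beta}{2\beta}\;b^{\beta/(2r+\beta)}\left\{\frac{r\beta\,H(f)}{(r+\beta)(2r+\beta)}\right\}^{2r/(2r+\beta)}.$$

**THEOREM 3.** *Consider PET, or deconvolution under* (A1)–(A3). *For every $r\ge r_0$ and $M>0$,*
$$\lim_{n\to\infty}\frac{R_n(r,M)}{\rho_n}=\max_{f\in\mathscr L(r,M)}\Psi\big(f,M-|f|_r^2\big)\in(0,\infty).$$

REMARK 2. The least favorable priors divide $M$ between a fixed background $f$ and a perturbation of high frequency. The choice $f=0$ gives half of Pinsker's constant for the associated white noise model, and this can be too small. Consider PET with $r>3/2$, and a smooth positive density that is at most $\varepsilon$ on $|z|\le1/2$ and at least $1$ on $|z|\ge3/4$. Then $q_f\ge1/4$, so $H(f)>H(0)$ for small $\varepsilon$. Hence $f=0$ is not a maximizer when $M$ is large.

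REMARK 3. Only Kullback–Leibler loss is treated. Supersmooth errors and the second PET class of [KC], that of their Theorem 4, are not covered.

## 5. More results on the critical smoothness

Below $r_0$, no uniform bound on the loss is possible, even in probability.

**THEOREM 4.** *In either problem, let $0<r<r_0$ and $M>0$. For every $n$, every estimator $\hat p$ and every $t>0$,*
$$\sup_{f\in\mathscr L(r,M)}P_f\{D(p_f\|\hat p)>t\}=1 .$$
*In particular, $R_n(r,M)=\infty$.*

The MILE with truncation point $\ell$ is the density whose logarithm lies in the span of $\{\phi_\nu:|\nu|\le\ell\}$ and whose coefficients for $|\nu|\le\ell$ equal $\lambda_\nu^{-1}n^{-1}\sum_i\overline{\psi_\nu(Y_i)}$.

**THEOREM 5.** *Consider PET, or deconvolution under* (A1) *and* (A2). *Let $r=r_0$ and $M>0$. There is $c>0$ such that, for all large $n$ and every nonrandom $\ell$, some $f\in\mathscr L(r_0,M)$ satisfies*
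$$P_f\Big\{\text{the MILE does not exist, or its loss is at least }\rho_ne^{c\sqrt{\log n}}\Big\}\ge c.$$

## 6. Proofs of the asymptotic results

In Sections 6.1–6.4 we fix $r\ge r_0$ and $M$, assume (A1), and write $\rho=\rho_n$. Positive constants $C,c$ depend only on $r,M,K$ unless stated otherwise. Terms $o(\cdot)$ are uniform in $f$ but may depend on a fixed label.

Except in Lemma 6, $r'$ is the largest grid value not exceeding $r$. Since $r-r'\le1/\log^2n$,
$$N^{-2r}\sim N^\beta/n\sim\rho,\qquad\|Ah\|_2\le|h|_r\le\{1+o(1)\}\|Ah\|_2\quad(h\in\mathscr S_n).$$

Put $\Phi(x)=e^x-1-x$ and $\Lambda(h)=\log\int e^h$. Since $\log x\le x-1$,
$$D\big(p_f\,\|\,e^{h-\Lambda(h)}\big)\le\int p_f\,\Phi(h-f),\tag{4}$$
with equality when $h$ is a log-density.

### 6.1. Technical lemmas

**LEMMA 1.** *Let $m\ge1$.*

(i) *$\sum_{\deg\nu=k}|\phi_\nu|^2\le2(k+1)^{2r_0-1}$ and $\sum_{\deg\nu\le m}|\psi_\nu|^2\le Cm^{d^2}$.*

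(ii) *For $h\in\mathscr S_m$, $\|h\|_\infty\le Cm^{r_0}\|h\|_2$ and $\|h\|_\infty\le Cm^{3/16}\|h\|_{16}$.*

(iii) *For $w\ge0$, $\operatorname{tr}(P_mwP_m)\le Cm^d\|w\|_4$ and $\|wP_m\|_{(6)}\le Cm^{d/6}\|w\|_{24}$. The same bounds hold for $Q_m$.*

PROOF. On the circle $|\phi_\nu|=|\psi_\nu|=1$. On the disc, $\mu$ is the law of the first coordinate of a uniform point of $S^3\subset\mathbb C^2$. The $\phi_\nu$ of degree $k$ span the spherical harmonics of degree $k$ that are invariant under rotation of the second coordinate. Averaging the zonal kernel over these rotations gives
$$\sum_{\deg\nu=k}\phi_\nu(z)\overline{\phi_\nu(z')}=\frac{k+1}{2\pi}\int_0^{2\pi}U_k\Big(\operatorname{Re}z\overline{z'}+\sqrt{(1-|z|^2)(1-|z'|^2)}\cos\alpha\Big)d\alpha.\tag{5}$$
Now (i) follows from $|U_k|\le k+1$. The first bound in (ii) is the Cauchy–Schwarz inequality, and the second is the first applied to $h^8$.

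By (5) and $\sum_kt^kU_k(x)=(1-2tx+t^2)^{-1}$,
$$\sum_k\frac{t^k}{k+1}\sum_{\deg\nu=k}|\phi_\nu(z)|^2=\frac1{(1-t)\sqrt{(1-t)^2+4t(1-|z|^2)}}.$$
Taking $t=1-1/(m+1)$ gives $\sum_{\deg\nu\le m}|\phi_\nu|^2\le Cm^2(1-|z|^2)^{-1/2}$. Also $|\psi_\nu|^2\le(1-y_1^2)^{-1}$. Hence, in both problems, the sums $\sum_{\deg\nu\le m}|\phi_\nu|^2$ and $\sum_{\deg\nu\le m}|\psi_\nu|^2$ have $L_{4/3}$-norm at most $Cm^d$. Hölder's inequality gives the trace bound. Jensen's inequality in an eigenbasis gives $\operatorname{tr}(P_mw^2P_m)^3\le\operatorname{tr}(P_mw^6P_m)$, and likewise for $Q_m$, which proves the Schatten bound. □

Part (ii) of the next lemma is a form of the inequality of Trudinger (1967).

**LEMMA 2.** *Let $f,g$ be real with $|f|_r^2,|g|_r^2\le M$.*

(i) *$\|P_mf\|_\infty\le C\sqrt{\log(m+1)}$ and $\|f-P_mf\|_2\le Cm^{-r}$.*

(ii) *$\mu(|f|>t)\le Ce^{-ct^2}$ for $t>0$.*

(iii) *For fixed real $a$, with constants depending also on $a$,*
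$$\|e^{af}\|_{48}\le C,\qquad\|e^{af}-e^{ag}\|_1\le C\|f-g\|_2,\qquad\|e^{af}-e^{ag}\|_{24}\le C\|f-g\|_2^c .$$

(iv) *$\|(I-P_m)e^{\pm f}\|_2\le m^{-r+o(1)}$ as $m\to\infty$.*

PROOF. Part (i) follows from Lemma 1(i) and the Cauchy–Schwarz inequality. For (ii) with $t$ large, choose $m=e^{ct^2}$ so that $\|P_mf\|_\infty\le t/2$, and apply Chebyshev's inequality to $f-P_mf$. Part (iii) follows from (ii), the inequality $|e^x-e^y|\le|x-y|(e^x+e^y)$, and interpolation between $L_1$ and $L_{48}$.

For (iv), let $k=\lceil\log m\rceil$ and $h=P_{m/k}f$. Splitting the integral at $|f|=(\log m)^{2/3}$ and using (i) and (ii), we get $\|e^f-e^h\|_2\le m^{-r+o(1)}$. The polynomial $\sum_{j\le k}h^j/j!$ belongs to $\mathscr S_m$. It differs from $e^h$ by at most $e^{\|h\|_\infty}(e\|h\|_\infty/k)^k$, which is smaller than every power of $1/m$. The same argument applies to $-f$. □

Two consequences will be used repeatedly. First, $e^{CL}=n^{o(1)}$. Second, the integral of $e^{C|f|}$ over $\{|f|>L-1\}$ is smaller than every power of $1/n$. Quantities of the latter kind will be called *rapidly decreasing*.

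For $f\in\mathscr L(r,M)$ define $B_f$ as in Section 3.2, at any resolution $m$. Note that $\|q_f^{1/2}-q_g^{1/2}\|_{24}^2\le\|p_f-p_g\|_{12}$. Lemmas 1(iii) and 2(iii), with Hölder's inequality for Schatten norms, give for $f,g\in\mathscr L(r,M)$
$$\|B_f\|_{(3)}\le Cn^{-1/2}m^{s+d/3},\qquad\|B_f-B_g\|_{(3)}\le Cn^{-1/2}m^{s+d/3}\|f-g\|_2^c.\tag{6}$$

**LEMMA 3.** *Let $f\in\mathscr L(r,M)$ and $G\in K\mathscr S_m$, where $m^{d^2}\le n^{3/4}$. Let $\hat G$ be the average of $G$ over $n'\ge n_2$ observations. For every even $k$ and all large $n$,*
$$E|\hat G-E\hat G|^k\le C_k\big(e^L\|G\|_2^2/n'\big)^{k/2}.$$
*If $f=0$, the factor $e^L$ may be omitted.*

PROOF. Lemma 1(i) gives $\|G\|_\infty^2\le Cn^{3/4}\|G\|_2^2\le Cn'\|G\|_2^2$. Since $q_f\le e^L+K(p_f1_{f>L})$, we have $E|G(Y)|^2\le2e^L\|G\|_2^2$. Rosenthal's inequality bounds the required moment by $C_k\{(E|G(Y)|^2/n')^{k/2}+n'^{\,1-k}E|G(Y)|^k\}$, and the result follows. □

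The restriction on $m$ holds for every $\bar m$ of Section 3, because $N\le n^{1/2}$ for deconvolution and $N\le n^{1/6}$ for PET.

Write $p=p_f$, $\xi_m=\check p_m-P_mp$ and $\zeta_m=P_m(\xi_{2m}/p)$. Bounding variances by second moments gives, for every linear $T:\mathscr S_m\to L_2$,
$$E\zeta_m=0,\qquad E\|T\zeta_m\|_2^2\le(n/n_1)\|TB_f\|_{(2)}^2.\tag{7}$$

**LEMMA 4.** *For large $n$, uniformly in $f\in\mathscr L(r,M)$ and $N\le m\le\bar m/2$,*
$$E\|\tilde f-f\|_4^4\le\rho n^{-c},\qquad E\|P_m\tilde f-P_mf-\zeta_m\|_2^2\le\rho n^{-c}.$$

PROOF. Let $\gamma=n^{-1}\sum_{\deg\nu\le\bar m}|\lambda_\nu|^{-2}|\phi_\nu|^2$. Then
$$\int\gamma\le C\rho N^{1/8},\qquad\sup\gamma\le C\bar m^{2s+2r_0}/n\le CN^{-3/4},$$
where the last step uses $r'\ge r_0$ and $2s+2r_0\le2\beta$. By Lemma 3, for all $l\le\bar m$,
$$\sup_zE\xi_l(z)^2\le N^{-3/4+o(1)},\qquad E\|\xi_l\|_4^4\le\rho N^{-5/8+o(1)}.\tag{8}$$

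Put $\xi=\xi_{\bar m}$ and $\Delta=p-P_{\bar m}p$. Lemma 2(iv) gives $\|\Delta\|_2^2\le\rho n^{-c}$. The clipped logarithm is bounded by $L$ and has Lipschitz constant $e^L$. Therefore, on $\{|f|\le L-1\}$,
$$|\tilde f-f|\le\min(2L,e^L|\Delta|)+e^L|\xi|,\qquad|\tilde f-f-\xi/p|\le e^L|\Delta|+2e^{2L}\xi^2 .$$
For the second inequality, use Taylor's formula if $|\xi|\le e^{-L}$ and the Lipschitz bound otherwise. The set $\{|f|>L-1\}$ makes a rapidly decreasing contribution. This proves the first assertion, and also $E\|\tilde f-f-\xi/p\|_2^2\le\rho n^{-c}$.

It remains to replace $\xi$ by $\xi_{2m}$. Let $w=P_N(1/p)$. Since $w\mathscr S_m\subset\mathscr S_{2m}$, we have $P_m\{w(\xi-\xi_{2m})\}=0$. Lemma 2(iv) and (8) give
$$E\|(1/p-w)(\xi-\xi_{2m})\|_2^2\le\rho N^{-3/4+o(1)}.\qquad\square$$

### 6.2. Proof of Theorem 1

**LEMMA 5.** *Fix a label with $g\in\mathscr L(r,M)$, $b\le M+1$ and $e^{\|g\|_\infty}\le\kappa^{1/2}$, and let $u$ be its candidate. Then $\Pi_n(g,b,\kappa)\le C\kappa^\beta\rho$. For $f\in\mathscr L(r,M)$ with $|f-g|_r^2\le b$,*
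$$ED(p_f\|e^u)\le(1+C\kappa^{-1/4})\Pi_n(g,b,\kappa)+C\rho\big(\kappa^{-1/4}+\kappa^Cb^{-1}\|f-g\|_2^c\big)+o(\rho).$$

PROOF. Taking $W=I$ in (2) and using Lemma 1(iii) and (6) gives the first assertion. The bias term in (2) then shows that the minimizer satisfies $\|W\|\le C\kappa^Cb^{-1/2}$.

We bound (4) with $h=\hat f$. Let $\Omega=\{|\tilde f-f|\le1/\kappa\}$. By Lemma 4, $E\mu(\Omega^c)\le\kappa^4\rho n^{-c}$. The integrand is $n^{o(1)}$ where $|f|\le L$, and the rest of its integral is rapidly decreasing. Hence $\Omega^c$ contributes $o(\rho)$. On $\Omega$ we have $|\hat f-f|\le\min(2/\kappa,|F-f|)$, so
$$p\,\Phi(\hat f-f)\le\tfrac12e^{2/\kappa}p\,(F-f)^2.\tag{9}$$

*The part of $\Omega$ where $|\tilde f-g|\le2/\kappa$.* Here $p\le e^{3/\kappa}p_g$ and $F=F_0$. For large $n$,
$$F_0-f=(W-I)P_m(f-g)+W\zeta_m-(f-P_mf)+W(P_m\tilde f-P_mf-\zeta_m).$$
Consider the mean squared $L_2(p_g)$-norms of these four terms. The last two are at most $C\kappa^{1/2-2r}\rho\le C\kappa^{-1/2}\rho$ and $o(\rho)$, respectively. By (7), the sum of the first two has mean squared norm at most
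$$b\|p_g^{1/2}(I-W)A^{-1}P_m\|^2+(n/n_1)\|p_g^{1/2}WB_f\|_{(2)}^2 .$$
Moreover, (6) gives
$$\|p_g^{1/2}W(B_f-B_g)\|_{(2)}^2\le C\|W\|^2\kappa^\beta\rho\,\|f-g\|_2^c .$$
Two applications of $(x+y)^2\le(1+\kappa^{-1/4})x^2+(1+\kappa^{1/4})y^2$ bound the contribution of this part by the right side in the lemma.

*The rest of $\Omega$.* The part on which $k-1\le|\tilde f|<k$ is empty unless $k\le L+1$. It lies in the nonrandom set
$$\Omega_k=\{|f-g|>1/\kappa,\ |f|\ge k-2\},$$
and $p\le e^{k+1}$ on it. The geometric mean of Chebyshev's bound and Lemma 2(ii) gives $\mu(\Omega_k)\le C\kappa\|f-g\|_2e^{-ck^2}$. Apply Lemma 4, (6) and (7) at resolution $m_k$, with $T=1_{\Omega_k}P_{m_k}$. This gives
$$E\int_{\Omega_k}(P_{m_k}\tilde f-f)^2\le C\rho\big\{(\kappa e^{2k})^{-2r}+(\kappa e^{2k})^\beta\mu(\Omega_k)^{1/12}+n^{-c}\big\}.$$
Multiply by $e^{k+1}$ and sum over $k\le L+1$. Since $r\ge1/2$, the sum is at most $C\rho(\kappa^{-1}+\kappa^C\|f-g\|_2^c)+o(\rho)$. With (9), this proves the lemma. □

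**LEMMA 6.** *Let $u_*$ be the candidate with a fixed label from the enumeration and with the largest grid value $r'\le r$. Uniformly on $\mathscr L(r,M)$,*
$$ED(p_f\|\hat p_n)\le\{1+o(1)\}ED(p_f\|e^{u_*})+o(\rho).$$

PROOF. Write $D(u)=D(p\|e^u)$, and let $j_*$ be the index of $u_*$. Since $\Phi(x)\ge x^2e^{-|x|}/2$, every candidate satisfies
$$\|u-f\|_2^2\le n^{o(1)}D(u)+\rho .$$

Condition on the first $n_1$ observations and let $j\ge j_*$. With $u=u_i$, the statistic in (3) is the average of a function $G\in K\mathscr S_{\bar m_j}$ with $\|G\|_2\le C\bar m_j^s\|u_j-u_i\|_2$. Its mean differs from $D(u_i)-D(u_j)$ by at most $\|p-P_{\bar m_j}p\|_2\|u_j-u_i\|_2$. Furthermore,
$$\bar m_j^{2s}/n\le t_jN_j^{-3/8}\le t_jn^{-c},\qquad\|p-P_{\bar m_j}p\|_2^2\le\rho n^{-c}.$$
Apply Lemma 3 with large $k$ and Markov's inequality. Since $J=O(\log^4n)$, there is an event of probability at least $1-n^{-2}$ on which, for all $i$ and all $j\ge j_*$, the statistic is within
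$$\varepsilon\{D(u_i)+D(u_j)+t_j+\rho\},\qquad\varepsilon=n^{-c'},$$
of $D(u_i)-D(u_j)$. Here $c'>0$ is a constant.

On this event, a replacement at step $j\ge j_*$ implies
$$(1-\varepsilon)D(u_j)\le(1+\varepsilon)D(u)+\varepsilon\rho .$$
The absence of a replacement at step $j_*$ implies
$$(1-\varepsilon)D(u)\le(1+\varepsilon)D(u_*)+2t_{j_*}+\varepsilon\rho .$$
Since $J\varepsilon\to0$ and $t_{j_*}=o(\rho)$, the final loss is at most $\{1+o(1)\}D(u_*)+o(\rho)$. Off the event, the loss is at most $\int pf+2L+1\le CL$, which contributes $o(\rho)$. □

PROOF OF THEOREM 1. Apply Lemmas 5 and 6 with $g=0$, $\kappa=2$ and a rational $b\in[M,M+1]$. □

### 6.3. Proof of Theorem 2

Assume (A2). Through Lemma 8, fix a polynomial log-density $g$ and numbers $b,\kappa$, on which constants may depend. Write
$$p=p_g,\quad q=q_g,\quad m=\kappa N,\quad\tau=N^{2s}/n\sim\rho N^{-d}.$$
On $\mathscr S_m$ define
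$$V=B_gB_g^*,\qquad\mathcal I=nP_m\,pK^*q^{-1}Kp\,P_m .$$
Both are positive definite. For $\mathcal I$ this is the injectivity of $K$. If $Vh=0$, then $P_{2m}(h/p)=0$, so $\int|h|^2/p=0$. Also $\|V\|\le C\tau$.

For $\Sigma\ge0$ put
$$\Sigma:V=V-V(\Sigma+V)^{-1}V=\Sigma^{1/2}(I+\Sigma^{1/2}V^{-1}\Sigma^{1/2})^{-1}\Sigma^{1/2}.$$
This is the smallest of the operators $(I-W)\Sigma(I-W)^*+WVW^*$, and it is dominated by both $\Sigma$ and $V$. The first term in (2) is the maximum of $\operatorname{tr}p(I-W)\Sigma(I-W)^*$ over $\Sigma\ge0$ with $\operatorname{tr}A\Sigma A\le b$. The convex–concave minimax theorem therefore gives
$$2\Pi_n(g,b,\kappa)=\max\{\operatorname{tr}p(\Sigma:V):\ \Sigma\ge0,\ \operatorname{tr}A\Sigma A\le b\}.\tag{10}$$
The formula holds over either the real or the complex field. It is the usual duality between minimax linear and Bayes linear estimation; see Pilz (1986).

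We borrow a device from the theory of locally Toeplitz matrices [Tilli (1998), Garoni and Serra-Capizzano (2017)]. Let $s_j(T)=\inf\{\|T-R\|:\operatorname{rank}R<j\}$. Call a sequence $T_n$ *tight* if $s_{\lceil\varepsilon N^d\rceil}(T_n)$ is bounded for every $\varepsilon>0$. Call it *negligible* if this quantity tends to zero for every $\varepsilon>0$. We use the inequalities
$$s_{i+j-1}(S+T)\le s_i(S)+s_j(T),\qquad s_{i+j-1}(ST)\le s_i(S)s_j(T).$$
They show that tight sequences are closed under sums and products, and that negligible sequences form an ideal among them. A norm-bounded negligible sequence of rank $O(N^d)$ has trace $o(N^d)$.

**LEMMA 7.** *The sequence $\tau V^{-1}$ is tight, and $\tau(V^{-1}-\mathcal I)$ is negligible.*

PROOF. The commutator of $P_m$ or $Q_m$ with a generator has rank $O(N^{d-1})$; for PET this follows from (1). By uniform approximation, the commutator with any continuous function is negligible. By (A2), $N^sK$ is tight, and hence so is $\tau\mathcal I$. By (A1), $N^{-s}K_{2m}^-$ is bounded. Now
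$$V\mathcal I=P_m\,p^{-1}K_{2m}^-\,q\,(K_{2m}^-)^*\,p^{-1}P_m\,p\,K^*q^{-1}Kp\,P_m .$$
Write $\approx$ for equality up to a negligible sequence. Working outward from the middle, we use
$$p^{-1}P_mp\approx P_m,\qquad(K_{2m}^-)^*P_mK^*=Q_m,\qquad qQ_mq^{-1}\approx Q_m,\qquad K_{2m}^-Q_mK=P_m,$$
and then the first relation again. Thus $V\mathcal I=I+Z$ with $Z$ negligible.

On a subspace of codimension $o(N^d)$ we have $\|Zh\|_2\le\|h\|_2/2$, so $(I+Z)^{-1}$ is tight. The assertions follow from $V^{-1}=\mathcal I(I+Z)^{-1}$ and $V^{-1}-\mathcal I=-V^{-1}Z$. □

**LEMMA 8.** *If $|g|_r^2<M$, then $R_n(r,M)\ge\Pi_n(g,M-|g|_r^2,\kappa)-o(\rho)$.*

PROOF. By (2), $\Pi_n$ is nonnegative, nondecreasing and concave in $b$, and it is $O(\rho)$. It therefore suffices to prove the bound for each fixed $b<M-|g|_r^2$. Choose $b'$ strictly between these two numbers. We work with real functions.

*Truncating the covariance.* Let $\Sigma$ attain (10). Fix $t>0$, and obtain $\Sigma_1$ by lowering to $t\tau$ all eigenvalues of $\Sigma$ that exceed $t\tau$. Suppose that there are $j$ such eigenvalues. The $j$ smallest eigenvalues of $A^2$ have sum at least $cj^{1+2r'/d}$. Hence $b\ge ct\tau j^{1+2r'/d}$, and $j\le Ct^{-c}N^d$ for $t\ge1$.

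The operator $(\Sigma:V)-(\Sigma_1:V)$ has rank at most $j$ and norm at most $C\tau$. Also
$$(\Sigma_1:V)-(\Sigma_1:\mathcal I^{-1})=(\Sigma_1:V)(\mathcal I-V^{-1})(\Sigma_1:\mathcal I^{-1}).$$
After division by $\tau$, this difference is bounded, and it is negligible by Lemma 7. Consequently
$$2\Pi_n(g,b,\kappa)\le\operatorname{tr}p(\Sigma_1:\mathcal I^{-1})+Ct^{-c}\rho+o(\rho).\tag{11}$$
Constants in the rest of the proof may depend on $t$.

*The submodel.* For $\vartheta\in\mathscr S_m$ put
$$h=\Sigma_1^{1/2}\vartheta,\qquad h^\circ=h-\int ph,\qquad p_\vartheta=p(1+h^\circ).$$
Let $\Gamma$ be standard Gaussian measure on $\mathscr S_m$, and let
$$\Theta=\{\vartheta:\ \|Ah\|_2^2\le b',\ \|h\|_\infty\le N^{-1/4},\ \|\vartheta\|_2^2\le2\dim\mathscr S_m\}.$$
Under $\Gamma$, the variable $\|Ah\|_2^2$ has mean at most $b$ and variance at most $2b\|A\Sigma_1A\|=O(N^{-d})$. Moreover, $Eh(z)^2\le C\tau m^{2r_0}\le C/N$, so Lemma 1(ii) gives $E\|h\|_\infty\le CN^{-5/16}$. Thus $\Gamma(\Theta)\to1$.

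Within distance $1$ of $\Theta$, for large $n$,
$$|h|_r^2\le b'+o(1),\qquad\|h\|_\infty\le2N^{-1/4},\qquad\|h\|_2\le CN^{-r}.$$
Since $(h^\circ)^k\in\mathscr S_{km}$,
$$|\log(1+h^\circ)-h^\circ|_r\le\sum_{k\ge2}(1+km)^r\|h^\circ\|_2\|h^\circ\|_\infty^{k-1}=o(1).$$
Because $g$ is a fixed polynomial and $\|h\|_2\to0$, it follows that $|\log p_\vartheta|_r^2\le|g|_r^2+b'+o(1)<M$. All these densities therefore belong to the model.

*The prior.* Let $\chi=(1-\operatorname{dist}(\cdot,\Theta))_+$, and take the prior proportional to $\chi^2d\Gamma$. Its Fisher information $\mathcal J$ in a unit direction $v$ is at most
$$\Gamma(\Theta)^{-1}\int(2\partial_v\chi-\chi\langle v,\vartheta\rangle)^2d\Gamma\le\Gamma(\Theta)^{-1}\{1+2\Gamma(\Theta^c)^{1/2}\}^2=1+o(1).$$
On the support of the prior, $Kp_\vartheta\ge\{1-o(1)\}q$. Also $\int K(ph^\circ)^2/q\le\int K(ph)^2/q$ for every $h$. Hence the information matrix $\mathcal I_\vartheta$ of the sample is at most $\{1+o(1)\}\Sigma_1^{1/2}\mathcal I\Sigma_1^{1/2}$.

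The model is affine in $\vartheta$ with positive densities, and the prior density is Lipschitz with compact support. The matrix van Trees inequality [see Gill and Levit (1995)] thus applies. It states that, for every estimator,
$$E(\hat\vartheta-\vartheta)(\hat\vartheta-\vartheta)^*\ge(\mathcal J+E\mathcal I_\vartheta)^{-1}.\tag{12}$$

*The loss.* Given $\hat p$, let $\hat h$ be $\hat p/p-1$ clipped to $[-4N^{-1/4},4N^{-1/4}]$. Clipping decreases the integrand in (4), so
$$D(p_\vartheta\|\hat p)\ge\{\tfrac12-o(1)\}\int p(\hat h-h^\circ)^2 .$$
Project $\hat h$ in $L_2(p)$ onto the linear space of the functions $h^\circ$, and let $\hat\vartheta$ represent the projection. The forms $\int p(h^\circ)^2$ and $\int ph^2$ differ by a bounded form of rank one. By (12), the Bayes risk is at least
$$\{\tfrac12-o(1)\}\operatorname{tr}p(\Sigma_1:\mathcal I^{-1})-O(\tau).$$
Combine this with (11), and let first $n$ and then $t$ tend to infinity. □

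Constants now depend only on $r,M,K$ again.

**LEMMA 9.** *For large $\ell$ there is a finite set $\mathscr G_\ell\subset\mathscr G\cap\mathscr S_\ell$, all of whose elements satisfy $|g|_r^2<M$, with the following property. For every $f\in\mathscr L(r,M)$, some $g\in\mathscr G_\ell$ satisfies*
$$|g-P_\ell f|_r\le C\ell^{-r},\qquad\|f-g\|_2\le C\ell^{-r},\qquad|f-g|_r^2\le M-|g|_r^2+C\ell^{-r}.$$

PROOF. By Lemma 2(iii), $g_0=P_\ell f-\Lambda(P_\ell f)$ is within $C\ell^{-r}$ of $P_\ell f$. If $h$ has mean zero and $0<t<1$, then $0\le\Lambda(th)\le t\Lambda(h)$. Applying this to $h=g_0-\int g_0$ shows that $g_1=tg_0-\Lambda(tg_0)$ satisfies $|g_1|_r\le t|g_0|_r$. Lemma 2(iii) also gives $|g_1-g_0|_r\le C(1-t)$.

Taking $1-t$ to be a large multiple of $\ell^{-r}$ ensures that $|g_1|_r\le\sqrt M-2\ell^{-r}$. The log-densities in $\mathscr S_\ell$ with this property form a compact set. Let $\mathscr G_\ell\subset\mathscr G\cap\mathscr S_\ell$ be a finite $\ell^{-r}$-net for it in $|\cdot|_r$, with each point within $\ell^{-r}$ of the set. This gives the first inequality. The others follow from Lemma 2(i) and the identity
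$$|f-g|_r^2=|f|_r^2-|P_\ell f|_r^2+|g-P_\ell f|_r^2.\qquad\square$$

PROOF OF THEOREM 2. For large $\ell$, take $\kappa=\lceil\exp\{(\log\ell)^{2/3}\}\rceil$. Then $\kappa=\ell^{o(1)}$, and Lemma 2(i) gives $e^{\|g\|_\infty}\le\kappa^{1/2}$ on $\mathscr G_\ell$. Put $\delta=\ell^{-c_1}$, where $0<c_1<r\min(1,c)$ and $c$ is the exponent in Lemma 5. For $g\in\mathscr G_\ell$, choose a rational $b$ with
$$\delta\le b-(M-|g|_r^2)\le2\delta .$$
By Lemma 9, every $f\in\mathscr L(r,M)$ meets the hypotheses of Lemma 5 for one of these finitely many labels. Moreover, $\kappa^Cb^{-1}\|f-g\|_2^c\to0$ uniformly as $\ell\to\infty$.

Concavity gives
$$\Pi_n(g,b,\kappa)\le\Pi_n(g,M-|g|_r^2,\kappa)+\Pi_n(g,2\delta,\kappa).$$
Take $W=P_{tN}$ in (2), with $t=\delta^{1/(4r)}$. By Lemma 1(iii) and (6), the last term is at most $C\kappa^C(\delta t^{-2r}+t^{d/3})\rho$ for large $n$. Lemmas 5 and 6 now give numbers $\varepsilon_\ell\to0$ such that, for each large $\ell$,
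$$\sup_fED(p_f\|\hat p_n)\le(1+\varepsilon_\ell)\max_{g\in\mathscr G_\ell}\Pi_n(g,M-|g|_r^2,\kappa)+\varepsilon_\ell\rho+o(\rho).\tag{13}$$
By Lemma 8, the maximum is at most $R_n(r,M)+o(\rho)$.

Finally take $g=0$ and $\kappa=2$. Then $V$ is diagonal, and by (A2) its entries with $N\le\deg\nu\le2N$ are at least $c\tau$. A small multiple of $\tau I$ is admissible in (10), so Lemma 8 gives $R_n(r,M)\ge c\rho$. Theorem 1 gives the reverse bound. Letting $n\to\infty$ and then $\ell\to\infty$ in (13) completes the proof. □

### 6.4. Proof of Theorem 3

We evaluate (2) by an elementary symbol calculus of the kind introduced by Kac, Murdock and Szegő (1953). Fix $g,b,\kappa$ and use the notation $p,q,m,\tau,V$ of Section 6.3.

Let $\mathcal C=\mathbb R\setminus\{0\}$ for deconvolution and $\mathcal C=(0,\infty)^2$ for PET. Put
$$\mathcal X=\{\omega\in\mathcal C:\deg\omega<\kappa\}\times\mathbb T^d.$$
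Integrals in $(\omega,\theta)$ use Lebesgue measure in $\omega$ and uniform probability in $\theta$. Write $\doteq$ when the difference of two operator sequences tends to zero in norm.

For a finite sum $a=\sum_ja_j(\omega)e^{ij\cdot\theta}\in C_c(\mathcal X)$, define
$$\operatorname{Op}(a)\phi_\nu=\sum_ja_j(\nu/N)\phi_{\nu+j}.$$
For large $n$ this is an operator on $\mathscr S_m$ of norm at most $\sum_j\|a_j\|_\infty$. We have
$$\begin{gathered}\operatorname{Op}(a)\operatorname{Op}(a')\doteq\operatorname{Op}(aa'),\qquad\operatorname{Op}(a)^*\doteq\operatorname{Op}(\bar a),\\ N^{-d}\operatorname{tr}\operatorname{Op}(a)\to\int a,\qquad\limsup\|\operatorname{Op}(a)\|\le\|a\|_\infty.\end{gathered}\tag{14}$$
The first three statements follow from uniform continuity and Riemann sums. For the fourth, $|a|^{2k}$ has $O(k^d)$ Fourier modes, so
$$\limsup\|\operatorname{Op}(a)\|^{2k}=\limsup\|\operatorname{Op}(|a|^{2k})\|\le Ck^d\|a\|_\infty^{2k},$$
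and we let $k\to\infty$. Bounded sequences modulo $\doteq$ form a Banach algebra. Hence $\operatorname{Op}$ and (14) extend by continuity to all of $C_c(\mathcal X)$.

Say that a bounded sequence $T$ has *symbol* $a_T$, a bounded continuous function on $\mathcal X$, if $T\operatorname{Op}(a)\doteq\operatorname{Op}(a_Ta)$ for all $a\in C_c(\mathcal X)$. Symbols add and multiply, and
$$N^{-d}\operatorname{tr}(TP_m)\to\int_{\mathcal X}a_T.\tag{15}$$
Indeed, let $0\le\chi(\omega)\le1$ belong to $C_c(\mathcal X)$. The trace norm of $P_m-\operatorname{Op}(\chi)$ is $N^d\{\int_{\mathcal X}(1-\chi)+o(1)\}$, and (15) follows on letting $\chi\uparrow1$.

For deconvolution put $x=y=e^{i\theta}$ and $l(\omega)=|\lambda_*|^{-2}|\omega|^{2s}$. For PET put
$$x=\frac{\omega_1e^{i\theta_1}+\omega_2e^{-i\theta_2}}{\omega_1+\omega_2},\qquad y=[e^{i\theta_1},e^{-i\theta_2}],\qquad l(\omega)=\omega_1+\omega_2 .$$
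Let $\mathcal U$ be the isometry $\phi_\nu\mapsto\psi_\nu$. For $w\in C(\mathscr B)$ and $w'\in C(\mathscr D)$,
$$w\operatorname{Op}(a)\doteq\operatorname{Op}(w(x)a),\qquad w'\,\mathcal U\operatorname{Op}(a)\doteq\mathcal U\operatorname{Op}(w'(y)a).\tag{16}$$
For generators this is immediate on the circle and follows from (1) for PET. The general case follows by uniform approximation.

The operators $N^{-r'}AP_m$ and $N^{-s}K_{2m}^-\mathcal U$ are diagonal. The first has symbol $|\omega|^r$. The second has a symbol of squared modulus $l$, by (A3) in the case of deconvolution. It follows that $V/\tau$ has symbol
$$v=l(\omega)\,q(y)/p(x)^2 .$$

**LEMMA 10.** *For every $\kappa$, $\limsup\Pi_n(g,b,\kappa)/\rho\le\Psi(g,b)$. For $\kappa$ large enough, depending on $g$ and $b$, the ratio converges to $\Psi(g,b)$.*

PROOF. In both problems
$$H(g)=\int_{\omega\in\mathcal C,\ |\omega|\le1}l(\omega)\,q(y)\,p(x)^{\beta/(2r)-1}.\tag{17}$$
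For PET, substitute $\omega=u(t,1-t)$ to see this. Define $t_*>0$, $\eta$ and $w_*$ by
$$b\,t_*^{2+\beta/r}=\frac{r\beta H(g)}{(r+\beta)(2r+\beta)},\qquad\eta=\frac{t_*|\omega|^r}{\sqrt{p(x)}},\qquad w_*=(1-\eta)_+ .$$
Homogeneity in $\omega$ gives, for every measurable $G\ge0$,
$$\int_{\mathcal C\times\mathbb T^d}p(x)v\,G(\eta)=H(g)\,t_*^{-\beta/r}\beta\int_0^\infty G(u^r)u^{\beta-1}du .$$
Apply this with $G(\eta)=(1-\eta)_+^2$, $(1-\eta)_+$ and $\eta(1-\eta)_+$. The results are
$$bt_*^2+\int p(x)vw_*^2=\int p(x)vw_*=2\Psi(g,b),\qquad\int|\omega|^{2r}\frac{vw_*}{1-w_*}=b.\tag{18}$$

For the upper bound, let $\chi$ be a cutoff as above, and take
$$a=\chi\min\{|\omega|^{-r},\,t_*p(x)^{-1/2}\},\qquad W=I-N^{-r'}\operatorname{Op}(a)A .$$
By (14) and (16), the first term in (2) is at most $\{bt_*^2+o(1)\}\rho$. The second term is $\operatorname{tr}pWVW^*$. By (15), its ratio to $\rho$ tends to $\int_{\mathcal X}p(x)v(1-|\omega|^ra)^2$. Let $\chi\uparrow1$ and use (18).

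For the lower bound, take $\kappa$ so large that $\{w_*>0\}\subset\mathcal X$. Put
$$a=\chi vw_*/(1-w_*),\qquad w=a/(a+v),\qquad\Sigma=\tau\operatorname{Op}(\sqrt a)\operatorname{Op}(\sqrt a)^*.$$
By (18), $\operatorname{tr}A\Sigma A\to\int|\omega|^{2r}a<b$, so $\Sigma$ is eventually admissible in (10). We have
$$\Sigma/\tau\doteq\operatorname{Op}(w)(\Sigma+V)/\tau,\qquad\Sigma:V=\Sigma(\Sigma+V)^{-1}V.$$
The sequence $\tau(\Sigma+V)^{-1}\le\tau V^{-1}$ is tight by Lemma 7. Hence the bounded sequence $\{(\Sigma:V)-\operatorname{Op}(w)V\}/\tau$ is negligible, and
$$\rho^{-1}\operatorname{tr}p(\Sigma:V)\to\int p(x)vw .$$
As $\chi\uparrow1$, this limit increases to $2\Psi(g,b)$. □

PROOF OF THEOREM 3. Take $\kappa=2$ in (15) and (16). Lemma 1(iii) gives
$$\int_{\mathcal X}w(x)\le C\|w\|_4,\qquad\int_{\mathcal X}w'(y)\le C\|w'\|_4$$
for continuous $w,w'\ge0$. The two image measures therefore have densities in $L_{4/3}$. By (17), the Cauchy–Schwarz inequality and Lemma 2(iii), $H$ is finite and $L_2$-continuous on $\mathscr L(r,M)$. This set is compact in $L_2$, and $|f|_r$ is lower semicontinuous on it. Thus the maximum in the theorem is attained and finite. It is positive, as $f=0$ shows.

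The upper bound follows from (13) and Lemma 10. For the lower bound, Lemmas 8 and 10 give
$$\liminf R_n(r,M)/\rho\ge\Psi(g,M-|g|_r^2)$$
for every polynomial log-density with $|g|_r^2<M$. By Lemma 9, such $g$ approximate a maximizer in $|\cdot|_r$. □

### 6.5. Proof of Theorem 4

Let $e_k=\sum_{\deg\nu=k}\phi_\nu(1)\phi_\nu$. All $\phi_\nu(1)$ are positive, and $\|e_k\|_2^2\le2(k+1)^{2r_0-1}$. For $0<\delta\le1/2$, summation of the Poisson kernel, using (5) for the disc, gives
$$v_\delta:=\delta^{2r_0}\sum_k(1-\delta)^ke_k=(2-\delta)\big\{1+2(1-\delta)(1-\operatorname{Re}z)/\delta^2\big\}^{-d}.\tag{19}$$
Thus $v_\delta>0$ and $|v_\delta|_r\le C\delta^{r_0-r}$. Also $v_\delta\ge1/9$ on $\{1-\operatorname{Re}z\le\delta^2\}$, a set of measure at least $c\delta^{2r_0}$.

Fix a small $\varepsilon>0$ and choose $T>0$ with $\int e^{Tv_\delta}=(1-\varepsilon)^{-1}$. Then $T\le C\log(1/\delta)$. Since $r<r_0$, the function $f=Tv_\delta+\log(1-\varepsilon)$ belongs to $\mathscr L(r,M)$ for small $\delta$. We have $p_f\ge1-\varepsilon$. As $\delta\to0$, $Tv_\delta\to0$ uniformly away from $z=1$, so the excess mass $\varepsilon$ concentrates at that point.

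Rotations preserve $\mathscr L(r,M)$. For any $k$ we therefore obtain disjoint sectors $S_1,\dots,S_k$ and densities $p_1,\dots,p_k$ in the model with $p_j\ge1-\varepsilon$ and $\int_{S_j}p_j\ge\varepsilon/2$. A density $\hat p$ gives mass greater than $k^{-1/2}$ to at most $\sqrt k$ sectors. For every other $j$, the log-sum inequality gives
$$D(p_j\|\hat p)\ge(\varepsilon/2)\log(\varepsilon\sqrt k/2)-1>t$$
when $k$ is large.

Since $Kp_j\ge1-\varepsilon$, the law of the sample under $p_j$ dominates $(1-\varepsilon)^n$ times its law under the uniform density. Averaging over $j$ shows that the supremum in the theorem is at least $(1-\varepsilon)^n(1-k^{-1/2})$. Let $k\to\infty$ and then $\varepsilon\to0$. □

### 6.6. Proof of Theorem 5

The peak in the next lemma is a variant of the test functions of Moser (1971).

**LEMMA 11.** *For every large integer $m$ there is $f\in\mathscr L(r_0,M)$ such that*
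$$D(p_f\|e^u)\ge m^{-2r_0}e^{c\sqrt{\log m}}$$
*for all log-densities $u\in\mathscr S_m$.*

PROOF. Fix a small $\varepsilon>0$. Let $J=\lfloor\frac18\log_2m\rfloor$ and $S=\{1-\operatorname{Re}z\le m^{-1/4}\}$, and put
$$g=\varepsilon J^{-1/2}\sum_{j=1}^Jv_{2^{-j}}.$$
By (19), $g\ge0$ everywhere and $g\ge\varepsilon\sqrt J/9$ on $S$. The coefficient of $e_k$ in $g$ lies between $0$ and $C\varepsilon J^{-1/2}(k+1)^{-2r_0}\exp(-k2^{-J-1})$. Hence
$$|g|_{r_0}^2\le C\varepsilon^2J^{-1}\sum_k(k+1)^{-1}\exp(-k2^{-J})\le C\varepsilon^2.$$

Let $h$ be the positive multiple of $\operatorname{Re}[z^{m+1}\{(1+z)/2\}^m]$ with $|h|_{r_0}=\varepsilon$. The multiplier is at most a power of $m$. The function $h$ lies in $\mathscr S_{2m+1}$, is orthogonal to $\mathscr S_m$, and has nonnegative coefficients. Consequently
$$\|h\|_2\asymp\varepsilon m^{-r_0},\qquad\|h\|_\infty\le C\varepsilon,\qquad\langle g,h\rangle\ge0 .$$
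Off $S$ we have $|(1+z)/2|^2\le1-m^{-1/4}/2$, so $|h|$ is smaller there than every power of $1/m$.

Put $f=g+h-\Lambda(g+h)$. By Lemma 2(iii), $|\Lambda(g+h)|\le C\varepsilon$, so $f\in\mathscr L(r_0,M)$ if $\varepsilon$ is small. Also $p_f\ge c$ everywhere, and $p_f\ge T:=ce^{\varepsilon\sqrt J/9}$ on $S$.

For $a\ge-1$ and all $x$, we have $\Phi(x)\ge ax-a^2$. Apply this with $x=u-f$ and $a=-Th/(2p_f)$. Since $\int hu=0$, for large $m$ we obtain
$$D(p_f\|e^u)\ge\frac T2\int hf-\frac{T^2}4\int\frac{h^2}{p_f}\ge\frac T5\|h\|_2^2 .\qquad\square$$

PROOF OF THEOREM 5. Let $N=n^{1/(2r_0+\beta)}$ and $m=\lceil N\exp(c_2\sqrt{\log n})\rceil$, where $c_2>0$ is small. If $\ell\le m$, the logarithm of the MILE lies in $\mathscr S_{2m}$. Lemma 11 at degree $2m$ then gives the assertion with probability one.

If $\ell>m$, take $f=0$ and let $\xi=\check p_m-1$, computed from the whole sample. When the MILE $\hat p$ exists, it satisfies $P_m\hat p=1+\xi$. Since $m=N^{1+o(1)}$, Lemmas 1(i) and 3 give $E\|\xi\|_{16}\le N^{-1/2+o(1)}$. By Lemma 1(ii), $\|\xi\|_\infty\le1$ with probability tending to one.

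For $x>0$ and $|a|\le1/2$, we have $x-1-\log x\ge a(x-1)-a^2$. Taking $a=\xi/2$ gives, on the event just described,
$$D(1\|\hat p)\ge\|\xi\|_2^2/4 .$$
By (A2),
$$E\|\xi\|_2^2=n^{-1}\sum_{0<\deg\nu\le m}|\lambda_\nu|^{-2}\ge cm^\beta/n .$$
Lemma 3 and Minkowski's inequality give $E\|\xi\|_2^4\le C(m^\beta/n)^2$. By the Paley–Zygmund inequality, $\|\xi\|_2^2\ge cm^\beta/n$ with probability bounded away from zero. Since $m^\beta/n\ge\rho_n\exp(\beta c_2\sqrt{\log n})$, the theorem follows. □

## REFERENCES

ALLARD, T. and BÖLCSKEI, H. (2026). Entropy and minimax risk of hypoelliptic pseudodifferential operators. arXiv:2603.23744.

ANTONIADIS, A. and BIGOT, J. (2006). Poisson inverse problems. *Ann. Statist.* **34** 2132–2158.

BARRON, A. R. and SHEU, C.-H. (1991). Approximation of density functions by sequences of exponential families. *Ann. Statist.* **19** 1347–1369.

BIGOT, J. and VAN BELLEGEM, S. (2009). Log-density deconvolution by wavelet thresholding. *Scand. J. Statist.* **36** 749–763.

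BIRGÉ, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42** 273–325.

CAVALIER, L. (2000). Efficient estimation of a density in a problem of tomography. *Ann. Statist.* **28** 630–647.

CAVALIER, L. and TSYBAKOV, A. B. (2002). Sharp adaptation for inverse problems with random noise. *Probab. Theory Related Fields* **123** 323–354.

DUNKL, C. F. and XU, Y. (2014). *Orthogonal Polynomials of Several Variables*, 2nd ed. Cambridge Univ. Press.

EFROMOVICH, S. and PINSKER, M. S. (1982). Estimation of square-integrable probability density of a random variable. *Problems Inform. Transmission* **18** 175–189.

EFROMOVICH, S. and PINSKER, M. S. (1996). Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression. *Statist. Sinica* **6** 925–942.

GARONI, C. and SERRA-CAPIZZANO, S. (2017). *Generalized Locally Toeplitz Sequences: Theory and Applications* **1**. Springer, Cham.

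GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

GOLUBEV, G. K. and NUSSBAUM, M. (1990). A risk bound in Sobolev class regression. *Ann. Statist.* **18** 758–778.

JOHNSTONE, I. M. and SILVERMAN, B. W. (1990). Speed of estimation in positron emission tomography and related inverse problems. *Ann. Statist.* **18** 251–280.

KAC, M., MURDOCK, W. L. and SZEGŐ, G. (1953). On the eigenvalues of certain Hermitian forms. *J. Rational Mech. Anal.* **2** 767–800.

KOO, J.-Y. and CHUNG, H.-Y. (1998). Log-density estimation in linear inverse problems. *Ann. Statist.* **26** 335–362.

KOO, J.-Y. and KIM, P. T. (2008). Sharp adaptation for spherical inverse problems with applications to medical imaging. *J. Multivariate Anal.* **99** 165–190.

LEPSKII, O. V. (1991). Asymptotically minimax adaptive estimation I. *Theory Probab. Appl.* **36** 682–697.

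MOSER, J. (1971). A sharp form of an inequality by N. Trudinger. *Indiana Univ. Math. J.* **20** 1077–1092.

PILZ, J. (1986). Minimax linear regression estimation with symmetric parameter restrictions. *J. Statist. Plann. Inference* **13** 297–318.

PINSKER, M. S. (1980). Optimal filtration of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16** 120–133.

TILLI, P. (1998). Locally Toeplitz sequences: spectral properties and applications. *Linear Algebra Appl.* **278** 91–120.

TRUDINGER, N. S. (1967). On imbeddings into Orlicz spaces and some applications. *J. Math. Mech.* **17** 473–483.
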